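# EXACT RATES OF CONVERGENCE FOR GAUSSIAN LOCATION-SCALE MIXTURE SIEVES

Claude

*Autonomous unpublished manuscript*

We study the estimation of a density that mixes Gaussians over both mean and scale. For every compact parameter region with some thickness in the scale direction, we determine the minimax squared Hellinger risk, uniformly in the region and the sample size, and we show that the sieve maximum likelihood estimate attains it. We then allow the scales to accumulate at zero and the means to be unbounded. A single estimate, whose sieve and number of components are chosen from the data, attains the exact minimax order for a general family of moment classes. The order is determined by the hyperbolic area of a level set of the moment function. For instance, a bound on the mean of $(1+\mu^2)/\sigma$ gives $n^{-1/2}(\log n)^{-1/4}$. With bounded means the rate has an elbow. With Gaussian tails we find the minimax exponent, which varies with the size of the moment bound.

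KEY WORDS: Adaptation; Density Estimation; Minimax Risk; Mixtures; Sieves.

## 1. INTRODUCTION

Write $\phi_\theta=\phi(\cdot\,;\mu,\sigma)$ for the normal density with parameter $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$, and put $f_P=\int\phi_\theta\,dP(\theta)$. For a compact parameter set $\Theta$, let $\mathcal M(\Theta)$ consist of the densities $f_P$ with $P(\Theta)=1$, and let $\mathcal M_k(\Theta)$ consist of those with at most $k$ components. We observe an i.i.d. sample $X_1,\dots,X_n$, $n\ge2$, from a density $f_0$. The loss and the minimax risk of a class $\mathcal G$ are
$$h(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \mathcal R_n(\mathcal G)=\inf_{\tilde f}\sup_{f_0\in\mathcal G}\mathbb E\,h(f_0,\tilde f).$$
All rates below refer to this *squared* Hellinger distance.

Genovese and Wasserman (1998), hereafter GW, maximize the likelihood over $\mathcal M_k(\Theta)$ for rectangles $\Theta=[-m,m]\times[s,S]$ that grow with $k$. Their main theorem gives $n^{-1/3}$, up to logarithms, when $P$ has compact support. The published version improves this to $(\log n/n)^{1/2}$. For general $P$ they require $\sigma^{-1}e^{\mu^2/a^2}$ to be integrable for some $a$, or $(1+\mu^2)/\sigma$ if a Cauchy component is added. They ask for lower bounds, for a data-based choice of $k$, and for the removal of unnecessary logarithms.

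Much more is now known when the scales stay away from zero. Ghosal and van der Vaart (2001) obtained $1/n$ times a power of $\log n$. For sub-Gaussian location mixtures, Zhang (2009) obtained $(\log n)^2/n$, and Kim (2014) gave the lower bound $\log n/n$. Hundrieser and Manole (2026) showed that maximum likelihood attains the latter, and Wang and Li (2026) treated higher dimensions. A mixture over a fixed rectangle is a sub-Gaussian location mixture, so the minimax upper bound $\log n/n$ in that case follows from their work.

For location mixtures with bounded means the minimax rate is $\log n/(n\log\log n)$ (Chen and Wu 2026). With $p$ moments it is $n^{-p/(p+1)}$ up to logarithms (Zhang 2009; Kim and Guntuboyina 2022; Han, Martínez León and Qian 2026). Han, Shetty and Shkrob (2026) study pure scale mixtures. Adaptive mixture estimates with logarithmic losses appear in Kruijer, Rousseau and van der Vaart (2010), Maugis-Rabusseau and Michel (2013) and Lecestre (2023). We know of no matching bounds for the general model of GW, in which the means vary and the scales can be arbitrarily small.

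Section 2 controls the likelihood and Section 3 develops lower bounds. Section 4 applies both to a fixed sieve. Section 5 selects the sieve from the data, Section 6 computes the resulting rates, and Section 7 lists what remains open.

Our conclusions are these. The estimate of GW, with enough components, is minimax on every rectangle with $S/s$ bounded away from one, however the rectangle depends on $n$. The same holds on much more general regions. In addition, one data-based sieve estimate attains all of the following minimax rates. Throughout the table $\sigma\le S$ and $M>S^{-q}$, with $q=1$ in the third row.

| Condition on $P$ | Minimax rate |
|---|---|
| support in a fixed rectangle, $s<S$ | $\log n/n$ |
| $\int(\lvert\mu\rvert^p+\sigma^{-q})\,dP\le M$ | $n^{-1/(1+1/p+1/q)}$ |
| $\int(1+\mu^2)\sigma^{-1}dP\le M$ | $n^{-1/2}(\log n)^{-1/4}$ |
| $\lvert\mu\rvert\le m$, $\int\sigma^{-q}dP\le M$, $q>1/2$ | $n^{-2q/(2q+1)}$ |
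| $\lvert\mu\rvert\le m$, $\int\sigma^{-q}dP\le M$, $q\le1/2$ | $(\log n/n)^q$ |
| $\int\sigma^{-q}e^{\mu^2/a^2}dP\le M$ | $n^{-q/(q+1-\vartheta)+o(1)}$ |

Here $\vartheta=\min\{2a^{-2}M^{-2/q},\,q,\,1/2\}$. The second and third rows are instances of one formula, given in Theorem 4.

## 2. CONTROLLING THE LIKELIHOOD

We apply $h$ to arbitrary nonnegative integrable functions. It is convex in each argument, $\sqrt h$ is a metric, and
$$h(u,v)\le\int\frac{(u-v)^2}{u+v}\le2h(u,v),\qquad h(u,v)\le\int\min\Big\{|u-v|,\frac{(u-v)^2}{v}\Big\}.\tag{1}$$
If $f$ is a density and $u\neq0$, then $h(f,u/\int u)\le4h(f,u)$. We write $h(f,\mathcal M)=\inf_{g\in\mathcal M}h(f,g)$. The constants $C$, and those implied by $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

**2.1. The Size of the Sieve.** A *cell* is a pair $c=(j,i)\in\mathbb Z^2$, with *level* $\tau_c=2^j$ and position $\mu_c=i2^j$. Its *block of order* $r\in\{1,2,\dots\}$ is
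$$B(c,r)=[\mu_c,\mu_c+r\tau_c)\times[2\tau_c,4\tau_c).$$
The blocks of order one partition the half-plane. Let $N_r(\Theta)$ be the least number of blocks of order $r$ that cover $\Theta$. It is nonincreasing in $r$. To $(c,r)$ we attach at most $26r^2$ Gaussians, namely
$$\phi(\cdot\,;\mu_c+l\tau_c/r,\tau_c)\quad(l\in\mathbb Z,\ |l|\le12r^2)\qquad\text{and}\qquad\psi_{c,r}=\phi(\cdot\,;\mu_c,8r\tau_c).$$
The following is a one-sided form of Gaussian lattice approximation (compare Maz'ya and Schmidt 1996).

LEMMA 1. *For $\theta\in B(c,r)$ there is a nonnegative combination $u_\theta$ of the attached Gaussians, with coefficients continuous in $\theta$, such that*
$$0\le u_\theta-\phi_\theta\le Ce^{-r^2}\psi_{c,r}.$$

PROOF. Rescale so that $\mu_c=0$ and $\tau_c=1$. Let $v^2\ge3$. As a function of $y$, the product $\phi(y;\mu,v)\phi(x;y,1)$ equals $\phi(x;\mu,\sqrt{v^2+1})$ times a normal density of variance at least $3/4$. Poisson summation gives
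$$\frac1r\sum_{y\in\mathbb Z/r}\phi(y;\mu,v)\phi(x;y,1)=(1+\epsilon(x))\,\phi(x;\mu,\sqrt{v^2+1}),\tag{2}$$
where $|\epsilon(x)|\le2\sum_{l\ge1}e^{-3\pi^2r^2l^2/2}\le e^{-2r^2}$.

Take $v^2=\sigma^2-1\le15$. For $|y|>12r$ we have $\phi(y;\mu,v)\le\sqrt2e^{-2r^2}\phi(y;\mu,\sqrt2v)$. By (2) with $\sqrt2v$ in place of $v$, these $y$ contribute at most $3e^{-2r^2}\phi(x;\mu,\sqrt{2v^2+1})$. Completing the square shows that $\phi(\cdot\,;\mu,\sigma')\le5r\psi_{c,r}$ when $|\mu|\le r$ and $2\le\sigma'\le\sqrt{31}$. Hence the sum in (2), restricted to $|y|\le12r$, is within $20e^{-r^2}\psi_{c,r}$ of $\phi_\theta$. Add $20e^{-r^2}\psi_{c,r}$ to it. □

**2.2. A Deviation Bound.** In place of the log likelihood ratio we use
$$T(u,g)=\sum_{i=1}^n\frac{u(X_i)-g(X_i)}{u(X_i)+g(X_i)}.$$
This statistic is antisymmetric, and it is increasing and concave in $u$. The use of bounded contrasts, and their connection with maximum likelihood on convex models, come from Baraud and Birgé (2018). The proof below shrinks a convex set towards one of its points. Blum and Kalai (1999) use that device for portfolios, and Compton et al. (2026) use it to bound the local Hellinger entropy of a convex hull.

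THEOREM 1. *Let $f_0$ be any density. Let $\mathcal U$ be the set of nonnegative combinations of positive continuous densities $g,g_1,\dots,g_d$, where $d\ge1$. For $t\ge0$, with probability at least $1-e^{-t}$, every $u\in\mathcal U$ satisfies*
$$T(u,g)\le\frac n2\int(u-g)-\frac{n\,h(u,g)}{C_0}+C_0\{d+n\,h(f_0,g)+t\}.$$

PROOF. Put $\eta=h(f_0,g)$, $\zeta=(u-g)/(u+g)$ and $\chi=\int(u-g)^2/(u+g)$. Then $|\zeta|\le1$, $\int\zeta^2g\le\chi$ and $\int\zeta g=\frac12\int(u-g)-\chi/2$. Since $f_0-g=(\sqrt{f_0}-\sqrt g)^2+2\sqrt g(\sqrt{f_0}-\sqrt g)$,
$$\Big|\int\zeta(f_0-g)\Big|\le\eta+2\sqrt{\chi\eta}\le\frac\chi4+5\eta,\qquad\int\zeta^2f_0\le2\chi+2\eta.$$
Define the concave function $Z(u)=\frac1{16}\{T(u,g)-\frac n2\int(u-g)\}$ and let $a=1/128$. Using (1) and $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb Ee^{Z(u)}\le e^{-anh(u,g)+n\eta},\qquad\mathbb Ee^{-Z(u)}\le e^{nh(u,g)+n\eta}.\tag{3}$$

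For $j\ge0$, the set $K_j=\{u\in\mathcal U:nh(u,g)\le2^j\}$ is bounded and convex, of dimension at most $d+1$. Let $\pi_j$ be the uniform distribution on it, and set
$$Y_j=\int e^{Z(w)+anh(w,g)}d\pi_j(w),\qquad Y_j'=\int e^{-Z(v)}d\pi_j(v).$$
Let $\epsilon=a/32$ and $t_j=t+\epsilon2^j$. By (3) and Markov's inequality, outside an event of probability $Ce^{-t}$ we have, for all $j$,
$$\log Y_j\le n\eta+t_j,\qquad\log Y_j'\le2^j+n\eta+t_j.\tag{4}$$

Given $u$, take the least $j$ with $u\in K_j$, so that $2^j\le2nh(u,g)+1$. For $v\in K_j$ put $w=(1-\epsilon)u+\epsilon v\in K_j$. Convexity gives $nh(w,u)\le4\epsilon2^j$, and hence $nh(w,g)\ge nh(u,g)/2-4\epsilon2^j$. Restrict the integral $Y_j$ to these $w$ and change variables to $v$. Concavity of $Z$ and Jensen's inequality yield
$$\log Y_j\ge(d+1)\log\epsilon+(1-\epsilon)Z(u)+\frac a2nh(u,g)-4a\epsilon2^j-\epsilon\log Y_j'.$$
Together with (4), this gives
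$$(1-\epsilon)Z(u)\le-\frac a2nh(u,g)+4\epsilon2^j+C(d+n\eta+t)\le-\frac a4nh(u,g)+C'(d+n\eta+t).$$
Adding a constant to $t$ reduces the exceptional probability to $e^{-t}$. □

COROLLARY 1. *Let $\mathcal M$ be a convex set of Gaussian mixtures. Suppose each $f\in\mathcal M$ lies below a nonnegative combination $u$ of $d$ fixed Gaussians with $\int u\le1+\beta$. Let $\Delta(f)$ be the amount by which the log likelihood of $f$ falls short of its supremum over $\mathcal M$. With probability at least $1-e^{-t}$, every $f\in\mathcal M$ satisfies*
$$h(f_0,f)\lesssim h(f_0,\mathcal M)+\beta+\{d+\Delta(f)+t\}/n.$$

PROOF. Fix $g\in\mathcal M$ with $h(f_0,g)\le h(f_0,\mathcal M)+1/n$. Since $(f+g)/2\in\mathcal M$ and $\log y\ge1-1/y$,
$$\Delta(f)\ge\sum_i\log\frac{f+g}{2f}(X_i)\ge-T(f,g)\ge-T(u,g).$$
Theorem 1 now bounds $h(u,g)$, while $h(u,f)\le\beta$ by (1). □

## 3. LOWER BOUNDS

We first turn quantitative linear independence into a bound on the risk.

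LEMMA 2. *Let $b,g_1,\dots,g_J$ be positive densities and let $0<\delta\le1$. Let $\mathcal G$ consist of the densities $(1-\delta)b+\delta\sum p_ig_i$, where $p$ is a probability vector. Suppose that, for a Borel set $I$,*
$$\int_I\Big|\sum_i\xi_ig_i\Big|\ge\beta\|\xi\|_1\tag{5}$$
*for all $\xi$ in a subspace of $\mathbb R^J$ of dimension at least $\max(2,\alpha J)$. Then, with a constant depending only on $\alpha>0$,*
$$\mathcal R_n(\mathcal G)\gtrsim\min\Big\{\frac{\beta^2\delta^2}{\delta+\int_Ib},\ \frac Jn\Big\}.$$

PROOF. Intersect the subspace with $\{\sum\xi_i=0\}$ to obtain $W$, of dimension $d\ge\max(1,\alpha J/2)$. Let $f\in\mathcal G$ correspond to uniform $p$. Put
$$f_\xi=f+\frac\delta{2J}\sum_i\xi_ig_i,\qquad\|\xi\|^2=\int\frac{(f_\xi-f)^2}f.$$
For $\xi,\xi'\in W\cap[-1,1]^J$ we have $f_\xi\in\mathcal G$, $f_\xi\le3f/2$ and $h(f_\xi,f_{\xi'})\ge\|\xi-\xi'\|^2/6$. Let
$$\epsilon^2=\min\Big\{\frac{\beta^2\delta^2}{4(\delta+\int_Ib)},\frac d{8n}\Big\},\qquad K=\{\xi\in W:\|\xi\|\le\epsilon\}.$$
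By (5) and the Cauchy–Schwarz inequality, $\|\xi\|_1\le J$ on $K$. So $K$ is covered by $2^J\binom{3J}J\le16^J$ unit lattice cubes, one of which holds at least a fraction $16^{-J}$ of its $d$-dimensional volume. By comparison of volumes, that part of $K$ contains at least $8^d$ points separated by $16^{-2/\alpha}\epsilon/8$. Subtracting one of these points from all of them places them in $2K\cap[-1,1]^J$.

The corresponding sample laws have Kullback–Leibler divergence at most $4n\epsilon^2\le d/2$ from the sample law under $f$. By Fano's inequality, any test among them has average error probability at least $1-(d/2+\log2)/(d\log8)>0.4$. □

To verify (5), note that if the sets $I_a$ are disjoint and $\int_{I_a}|F_a|\ge\frac34\int|F_a|$ for each $a$, then
$$\int_{\bigcup I_a}\Big|\sum_aF_a\Big|\ge\frac12\sum_a\int|F_a|.\tag{6}$$
The *spike* on an interval is the Gaussian centered at its midpoint whose standard deviation is one tenth of its length. By (6), Lemma 2 applies to spikes on $J\ge2$ disjoint intervals, with $I$ their union, $\alpha=1$ and $\beta=1/2$.

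Regions with many scales need a finer construction. For $\kappa>1$, call $\Theta$ *$\kappa$-thick* if it is a union of segments $\{\mu\}\times[\sigma/\kappa,\sigma]$.

LEMMA 3. *Let $\Theta$ be compact and $\kappa$-thick, and let $r\ge1$. There are $J\gtrsim r^2N_r(\Theta)$ Gaussians with parameters in $\Theta$ that satisfy the hypothesis of Lemma 2 with $I=\mathbb R$ and $\beta=e^{-Cr^2}$. All constants, including $\alpha$, depend only on $\kappa$.*

PROOF. We begin with one segment $\{\mu\}\times[\sigma/\kappa,\sigma]$, an integer $\ell$, and a point $x_0$ that is to be avoided. Put $\kappa'=(\kappa^2-1)/2$ and
$$y=\frac{x-\mu}{\sigma\sqrt{2\ell}},\qquad z(y)=e^{-\kappa'y^2},\qquad w(y)=\{z(y)-z(y_0)\}e^{-y^2},$$
where $y_0$ corresponds to $x_0$. For $0\le i\le2\ell$ the scale $\sigma_i=\sigma(1+\kappa'i/\ell)^{-1/2}$ lies on the segment, and $\phi(x;\mu,\sigma_i)=e^{-\ell y^2}z^i/(\sqrt{2\pi}\sigma_i)$. Let $Q$ be a polynomial of degree at most $\ell$, and let $|Q|$ be the sum of its absolute coefficients. Then
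$$F(x):=\sigma^{-1}w(y)^\ell Q(z(y))=\sum_{i=0}^{2\ell}\xi_i\phi(x;\mu,\sigma_i),\qquad\|\xi\|_1\le\sqrt{2\pi}\,2^\ell|Q|,$$
and the map $Q\mapsto\xi$ is linear and injective.

There is $\eta=\eta(\kappa)>0$ such that, whatever $y_0$ is, $|w|\ge2\eta$ on one of the intervals $[0,1/2]$ and $[1,2]$. On any fixed interval, expansion in Legendre polynomials gives $\int|Q(z)|\,dz\ge C^{-1-\deg Q}|Q|$. As $z$ is Lipschitz, it follows that
$$\int|F|\ge\sqrt{2\ell}\,(2\eta)^\ell C^{-1-\deg Q}|Q|.$$
For large $Y=Y(\kappa)$ we have $|w|\le\eta$ outside $G=\{x:|y|<Y,\ |y-y_0|>1/Y\}$. Therefore
$$\int_{G^c}|F|\le\sqrt{2\pi\ell}\,\eta^{\ell-1}|Q|.$$
Require $\deg Q\le\alpha_0\ell$, where $0<\alpha_0\le1$ and $C^{\alpha_0}\le\sqrt2$, and take $\ell=\ell_0r^2$ with $\ell_0=\ell_0(\kappa)$ large. We obtain a space of dimension at least $\alpha_0\ell\ge2$ on which
$$\int_G|F|\ge\frac34\int|F|,\qquad\int|F|\ge e^{-Cr^2}\|\xi\|_1.\tag{7}$$

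It remains to find many segments whose sets $G$ are disjoint. The blocks $B((j,ir),r)$, $(j,i)\in\mathbb Z^2$, partition the half-plane, and at least $N_r(\Theta)$ of them meet $\Theta$. In each such block choose a point of $\Theta$ and a segment $a$ through it, with mean $\mu_a$. Give $a$ the level $2^j$ of its block. For a suitable $C_1(\kappa)$, its set $G$ lies in the window $|x-\mu_a|\le R_a:=C_1r2^j$. It also omits all points within $r2^j/Y$ of $x_0$.

Retain the most populous residue class of $(j,i)$ modulo a large integer $H(\kappa)$. Segments at the same level then have means more than $6R_a$ apart. If $a$ has a lower level than $b$, whose level is $2^j$, then $5R_a\le\min(R_b,r2^j/Y)$.

Define the parent of $a$ to be the lowest segment $b$ of higher level with $|\mu_a-\mu_b|\le3R_b$, if there is one. It is unique, so the segments form a forest. Summing a geometric series shows that $|\mu_a-\mu_{a'}|\le4R_{a'}$ whenever $a'$ is $a$ or an ancestor of $a$.

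Suppose that $a$ is lower than $b$ and that their windows meet. Each such $a'$ lower than $b$ has $|\mu_{a'}-\mu_b|\le5R_{a'}+R_b\le3R_b$. Its parent therefore exists, and is either $b$ or lower than $b$. Hence some such $a'$ is a child of $b$, and the window of $a$ lies within $5R_{a'}$ of $\mu_{a'}$.

At least half of the vertices of a finite forest have at most one child. Keep these, and take $x_0$ to be the mean of the child when there is one. Their sets $G$ are disjoint, and there are at least $N_r(\Theta)/(2H^2)$ of them. Combine (6) and (7). □

## 4. RATE OF CONVERGENCE FOR A FIXED SIEVE

Define
$$\rho_n(\Theta)=\min\Big[1,\ \min_{r\ge1}\Big\{e^{-r^2}+\frac{r^2N_r(\Theta)}n\Big\}\Big].$$
Note that $\rho_n(\Theta)\gtrsim\log n/n$ for every nonempty $\Theta$.

THEOREM 2. *Let $\Theta$ be compact, let $k>n$, and let $\hat f$ maximize the likelihood over $\mathcal M_k(\Theta)$. For every density $f_0$,*
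$$\mathbb E\,h(f_0,\hat f)\lesssim h(f_0,\mathcal M(\Theta))+\rho_n(\Theta).\tag{8}$$
*When $f_0=f_P$, the first term on the right is at most $2P(\Theta^c)$. If $\Theta$ is $\kappa$-thick, then $\mathcal R_n(\mathcal M(\Theta))\asymp\rho_n(\Theta)$, with constants depending only on $\kappa$.*

PROOF. By Carathéodory's theorem in $\mathbb R^n$, $\hat f$ also maximizes the likelihood over $\mathcal M(\Theta)$. Cover $\Theta$ by $N_r=N_r(\Theta)$ blocks and integrate Lemma 1 against the mixing measure. Corollary 1 then applies with $d\le26r^2N_r$, $\beta=Ce^{-r^2}$ and $\Delta(\hat f)=0$. This proves (8). Moving the mass of $\Theta^c$ to a point of $\Theta$ changes $f_P$ by at most $2P(\Theta^c)$ in $L_1$.

By Lemmas 2 and 3 with $\delta=1$, there is an integer $A=A(\kappa)$ such that $\mathcal R_n\gtrsim\min\{e^{-A^2r^2},r^2N_r/n\}$ for every $r$. Let $r$ be the first integer with $e^{-A^2r^2}\le r^2N_r/n$. If $r=1$, then $\mathcal R_n\gtrsim1$. Otherwise the bound at $r-1$ gives $\mathcal R_n\gtrsim r^2N_r/n$, while using the order $Ar$ in the definition of $\rho_n$ gives $\rho_n\le(1+A^2)r^2N_r/n$. □

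**4.1. Rectangles.** For $\Theta=[-m,m]\times[s,S]$ we have $N_r\asymp m/(rs)+\log(eS/s)$. Put $N=m/s+\log(eS/s)$ and $L=\log(e+n/N)$. Then
$$\rho_n(\Theta)\asymp\min\Big\{1,\ \frac{(m/s)\sqrt L+L\log(eS/s)}n\Big\}.\tag{9}$$
For the upper bound take $r=\lceil\sqrt L\rceil$. The lower bound is immediate when $r^2\ge L/4$, and otherwise $e^{-r^2}\ge e^{-L/4}\gtrsim LN/n$. So (9) is the minimax risk, uniformly in $n$, $m$, $s$ and $S\ge\kappa s$. Thickness cannot simply be omitted, since Chen and Wu (2026) find a smaller rate when $s=S$.

**4.2. Fewer Components.** The condition $k>n$ can be weakened considerably. The reduction resembles the moment matching of Ghosal and van der Vaart (2001).

COROLLARY 2. *Let $\Theta=[-m,m]\times[s,S]$ and $k\ge C\{(m/s)\sqrt{\log n}+\log(eS/s)\log n\}$. Let $f_0=f_P$, with $P$ arbitrary, and put $\delta=P(\Theta^c)$. The maximum likelihood estimate over $\mathcal M_k(\Theta)$ satisfies*
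$$\mathbb E\,h(f_0,\hat f)\lesssim\rho_n(\Theta)+\delta\log(e/\delta).$$

PROOF. By Corollary 1 it suffices to bound $\mathbb E\Delta(\hat f)$. Let $\tilde f$ maximize the likelihood over $\mathcal M(\Theta)$ and put $\Phi=\max_\Theta\phi_\theta$. The first order condition $\sum_i\phi_\theta(X_i)/\tilde f(X_i)\le n$ gives $\tilde f(X_i)\ge\Phi(X_i)/n$.

Let $D(x)$ be the distance from $x$ to $[-m,m]$, and call $x$ *near* if $D(x)\le S\sqrt{2\log n}$. At near points $\Phi\gtrsim1/\{n\max(s,D)\}$. For blocks meeting $\Theta$ we have $\psi_{c,r}\lesssim1/\max(s,D)$.

Apply Carathéodory's theorem to the coefficient vector of $u_\theta$. It gives $f'\in\mathcal M(\Theta)$ with at most $26r^2N_r+1$ components and the same integrated majorant as $\tilde f$. Thus $|f'-\tilde f|\le Cn^2e^{-r^2}\tilde f$ at near observations. This is at most $\tilde f/(2n)$ for a suitable $r\asymp\sqrt{\log n}$.

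At the remaining $\nu$ observations, $\Phi$ equals one of $\phi(\cdot\,;\pm m,S)$. Add these two components to $f'$, with weight $\nu/(4n)$ each, and scale down the other weights. The result lies in $\mathcal M_k(\Theta)$ and shows that $\Delta(\hat f)\le1+\nu\log(4en/\nu)$. Since $\mathbb E\nu\le n\delta+1$, Jensen's inequality finishes the proof. □

REMARK. GW (Section 4.2) conjecture that their estimate may be inconsistent when $P$ has heavy tails. Their sieves have $k=n^{\beta+o(1)}$ and $m_k/s_k\le k^\eta$, with $\beta,\eta\in(0,1)$. For these sieves Corollary 2 gives consistency for every $P$ on $\mathbb R\times(0,S]$.

## 5. CHOOSING THE SIEVE FROM THE DATA

We now let the resolution of the sieve vary with location. A *design* is a nonempty finite sequence $\mathcal D=((c_1,r_1),\dots,(c_K,r_K))$ of cells and orders. Let $\mathcal M(\mathcal D)$ be the set of mixtures of the attached Gaussians. With $c_0=(0,0)$, the *cost* of the design is
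$$|\mathcal D|=\sum_{l=1}^K\big\{r_l^2+\log(1+\|c_l-c_{l-1}\|_\infty)\big\}.$$
The model has at most $26|\mathcal D|$ components. Since $\sum_{r\ge1}e^{-3r^2}\sum_{c\in\mathbb Z^2}(1+\|c\|_\infty)^{-3}<1/2$, we have $\sum_{\mathcal D}e^{-3|\mathcal D|}\le1$.

Following the selection principle of Baraud and Birgé (2018), let $\hat{\mathcal D}$ minimize
$$\mathrm{crit}(\mathcal D)=\lambda|\mathcal D|+\inf_{g\in\mathcal M(\mathcal D)}\ \sup_{\mathcal D'}\ \sup_{f\in\mathcal M(\mathcal D')}\{T(f,g)-\lambda|\mathcal D'|\}.$$
The minimum exists because $|T|\le n$ and only finitely many designs have cost below any given bound. Let $f_n^*$ maximize the likelihood over $\mathcal M(\hat{\mathcal D})$, and let $\hat k$ be its number of components.

THEOREM 3. *For a suitable absolute constant $\lambda$ and every density $f_0$,*
$$\mathbb E\{h(f_0,f_n^*)+\hat k/n\}\lesssim\inf_{\mathcal D}\{h(f_0,\mathcal M(\mathcal D))+|\mathcal D|/n\}.$$

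PROOF. Fix $\mathcal D_0$ and $g_0\in\mathcal M(\mathcal D_0)$, and put $B=nh(f_0,g_0)+|\mathcal D_0|+t$. Apply Theorem 1 and Corollary 1 to each design, with $t+3|\mathcal D|$ in place of $t$. With probability at least $1-2e^{-t}$,
$$T(f,g_0)\le-nh(f,g_0)/C_0+C_1(|\mathcal D|+B)\quad\text{for all }\mathcal D\text{ and }f\in\mathcal M(\mathcal D),\tag{10}$$
$$nh(f_0,f_n^*)\lesssim nh(f_0,\mathcal M(\hat{\mathcal D}))+|\hat{\mathcal D}|+t.\tag{11}$$
Take $\lambda=2C_1$. By (10), $\mathrm{crit}(\mathcal D_0)\le3C_1B$. Choosing $f=g_0$ in the criterion, and using antisymmetry and (10), we also get
$$\mathrm{crit}(\hat{\mathcal D})\ge C_1|\hat{\mathcal D}|+nh(g_0,\mathcal M(\hat{\mathcal D}))/C_0-3C_1B.$$
Hence $|\hat{\mathcal D}|+nh(f_0,\mathcal M(\hat{\mathcal D}))\lesssim B$. Insert this in (11) and integrate over $t$. □

**5.1. Saturation by Designs.** Fix $f_0=f_P$ and put $\Lambda(F)=\int\min(|F|,F^2/f_P)$. If at most $J$ of the functions $F_i$ are nonzero at any point, then $\Lambda(\sum F_i)\le J^2\sum\Lambda(F_i)$. For a measure $P'\le P$ define
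$$\omega_n(P')=\inf\{\Lambda(u-f_{P'})+|\mathcal D|/n\},$$
where the infimum is over designs $\mathcal D$ and nonnegative combinations $u$ of their Gaussians. Concatenating two designs at most doubles their total cost, because $\log(1+\|\cdot\|_\infty)$ is subadditive. With Theorem 3 and (1), this gives
$$\mathbb E\,h(f_P,f_n^*)\lesssim\omega_n(P),\qquad\omega_n(P_1+P_2)\le4\omega_n(P_1)+4\omega_n(P_2).$$
We may therefore treat a bounded number of pieces of $P$ separately. A piece of mass $\delta$ has $\omega_n\le\delta+1/n$.

Write $w_c=P'(B(c,1))$. To *keep* $c$ at order $r$ is to include $(c,r)$ in the design and replace $\phi_\theta$ by $u_\theta$ on $B(c,1)$. To *drop* $c$ is to replace $\phi_\theta$ by zero there. The resulting error $E_c$ satisfies
$$|E_c|\lesssim w_ce^{-r^2}\psi_{c,r}\ \text{ if $c$ is kept},\qquad|E_c|\lesssim w_c\psi_{c,1}\ \text{ if $c$ is dropped}.\tag{12}$$
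We list kept cells level by level, from left to right. From here on $n$ is large, and constants may depend on the fixed parameters of the class under study, but not on $P$ or $n$.

LEMMA 4. *Fix $A$ and $S$. Suppose $P'\le P$ is carried by $\{|\mu|\le A\sqrt{\log n},\ n^{-A}\le\sigma\le S\}$, and put $b_c=\inf_{|x-\mu_c|\le1}f_P(x)$. Then*
$$\omega_n(P')\lesssim(\log n)^4\Big[\frac1n+\sum_c\min\Big\{w_c,\frac{w_c^2}{\tau_cb_c},\frac1n\Big\}\Big].$$

PROOF. Among the cells with $w_c>0$, keep the $O((\log n)^{3/2})$ with $\tau_c>1/\log n$, and those for which the minimum equals $1/n$. Use the order $\lceil\sqrt{\log n}\rceil$. Each kept cell costs $O(\log n)$, and their total $L_1$ error is $O(1/n)$.

Truncate the error of each dropped cell to $|x-\mu_c|\le\tau_c\log n$. This loses a total mass of $O(1/n)$. Each truncated error has $\Lambda\lesssim\min\{w_c,w_c^2/(\tau_cb_c)\}$, and at most $O((\log n)^2)$ of them overlap at any point. □

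## 6. RATES WHEN THE SCALES ACCUMULATE AT ZERO

For a positive function $V$, let $\mathcal F(V,M)$ be the set of $f_P$ such that $P$ is carried by $\mathbb R\times(0,S]$ and $\int V\,dP\le M$.

**6.1. Polynomial Tails.** Assume that $V$ is continuous, even in $\mu$, nondecreasing in $|\mu|$ and nonincreasing in $\sigma$, and that $V(\mu,S)\to\infty$ as $\mu\to\infty$. Assume also that, for some $\gamma,\Gamma>0$,
$$V(2|\mu|+1,\sigma/2)\le2^\Gamma V(\mu,\sigma),\qquad V(0,\sigma/u)\gtrsim u^\gamma V(0,\sigma)\quad(u\ge1).\tag{13}$$
By *area* we mean the hyperbolic measure $d\mu\,d\sigma/\sigma^2$. Define
$$A_n(x)=\text{area}\{\mu\ge\sqrt{\log n},\ \sigma\le S,\ V(\mu,\sigma)\le x\},\qquad\epsilon_n=\inf_{x>0}\Big\{\frac1x+\frac{A_n(x)}n\Big\}.$$

THEOREM 4. *Under these assumptions, for every $M>V(0,S)$,*
$$\mathcal R_n(\mathcal F(V,M))\asymp\sup_{f_0\in\mathcal F(V,M)}\mathbb E\,h(f_0,f_n^*)\asymp\epsilon_n.$$

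The cutoff $\sqrt{\log n}$ reflects a masking effect. Near the origin, narrow components sit on top of the bulk of the density, and this reduces their effect on the Hellinger distance.

PROOF. Put $v(\sigma)=V(0,\sigma)$. Let $s$ solve $v(s)=ns$, and set $\delta_n=1/(ns)$. Since $\sigma^{-\gamma}\lesssim v(\sigma)\lesssim\sigma^{-\Gamma}$, both $s$ and $\delta_n$ are bounded by a negative power of $n$. The rectangle $[\sqrt{\log n},\sqrt{\log n}+1]\times[s,2s]$ has area $1/(2s)$, and $V\lesssim(\log n)^\Gamma/\delta_n$ on it. Consequently
$$\epsilon_n\gtrsim\delta_n(\log n)^{-\Gamma}.\tag{14}$$
In particular $n\epsilon_n$ exceeds a positive power of $n$.

*The central part.* Let $R=n^\zeta$, with $\zeta>0$ small. The compact set $\{V\le2M\}$ has $P$-mass at least $1/2$, so $f_P(x)\gtrsim e^{-Cx^2}$. Choose $\eta\in(0,1]$ such that $b_c\ge1/R$ for all cells meeting $\{|\mu|\le\eta\sqrt{\log n},\ \sigma\le S\}$, and consider the restriction of $P$ to that set.

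Its mass at $\sigma<s/R$ is $O(R^{-\gamma}\delta_n)$. Apply Lemma 4 to the rest. There are $O(\sqrt{\log n}/(Rs))$ cells with $\tau_c\ge Rs$, each contributing at most $1/n$ to the sum. The other cells have total mass at most $M/v(4Rs)\lesssim R^\Gamma\delta_n$, and each contributes at most $w_c(n\tau_cb_c)^{-1/2}\le2Rw_c\sqrt{\delta_n}$. For the central part, then,
$$\omega_n\lesssim(\log n)^5\{n^{-1}+\delta_n(R^{-\gamma}+R^{-1}+R^{\Gamma+1}\sqrt{\delta_n})\}.$$
By (14) this is $o(\epsilon_n)$ when $\zeta$ is small enough.

*The outer part.* Let $O=\{|\mu|>\eta\sqrt{\log n},\ \sigma\le S\}$ and $V_c=\inf_{B(c,1)\cap O}V$. If $V_c<y$, choose $(\mu_0,\sigma_0)\in B(c,1)\cap O$ with $V(\mu_0,\sigma_0)<y$. For an integer $l\ge0$, consider
$$[\,|\mu_0|/\eta,\ (|\mu_0|+\tau_c)/\eta)\times[2^{-l}\tau_c,\ 2^{1-l}\tau_c).$$
This rectangle has area at least $2^{l-1}$ and lies in $\{\mu\ge\sqrt{\log n},\ \sigma\le S\}$. By (13), $V\le C_12^{l\Gamma}y$ on it. For fixed $l$, no point belongs to more than four of these rectangles. Thus, with $y_l=x2^{-l\Gamma}/C_1$,
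$$\#\{c:V_c<y_l\}\le8\cdot2^{-l}A_n(x).\tag{15}$$

Take $x=1/(2\epsilon_n)$. Then $x\le n$, and $A_n(x)\le2n\epsilon_n$ by monotonicity. Keep $c$ at order $l+1$ if $y_{l+1}\le V_c<y_l$, and drop it if $V_c\ge y_0$. In both cases (12) gives $\|E_c\|_1\lesssim w_cV_c/x$, so the total $L_1$ error is $O(M/x)=O(\epsilon_n)$. By (15), the squared orders sum to $O(n\epsilon_n)$.

It remains to pay for the gaps between cells. Kept cells have $\tau_c\ge n^{-C}$, since $x\le n$. At each level they form at most two runs of consecutive cells, starting at $\pm\eta\sqrt{\log n}$ and of length $O(n)$. A step within a run costs $\log2$, and all other steps together cost $O((\log n)^2)$. This proves the upper bound.

*The lower bound.* Now take $x=2/\epsilon_n$, so that $A_n(x)\ge n\epsilon_n/2$. Let $\underline\sigma(\mu)$ be the least $\sigma\le S$ with $V(\mu,\sigma)\le x$. It is nondecreasing in $\mu\ge0$ where it is defined. Starting from $\mu_1=\sqrt{\log n}$, put $\mu_{l+1}=\mu_l+\underline\sigma(\mu_l)$ for as long as possible. Each strip $\mu_l\le\mu<\mu_{l+1}$ contributes at most one to $A_n(x)$, so there are $J\ge n\epsilon_n/2$ steps.

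Let $H=\max(1,2S)$. The intervals $[H\mu_l,H\mu_l+\underline\sigma(\mu_l))$ are disjoint, and their spikes have $V\lesssim x$. The density $b=\phi(\cdot\,;0,S)$ gives their union mass at most $n^{-2}$. If $\delta$ is a small multiple of $\epsilon_n$, the class in Lemma 2 lies in $\mathcal F(V,M)$, and its risk is $\gtrsim\epsilon_n$. □

Here are two examples, with $p,q>0$ and $x$ at least a positive power of $n$. For $V=|\mu|^p+\sigma^{-q}$ we have $A_n(x)\asymp x^{1/p+1/q}$, so $\epsilon_n\asymp n^{-1/(1+1/p+1/q)}$. For $V=(1+\mu^2)^{p/2}\sigma^{-q}$,
$$A_n(x)=\int_{\sqrt{\log n}}^\infty\{x^{1/q}(1+\mu^2)^{-p/(2q)}-1/S\}_+\,d\mu,$$
which gives
$$\epsilon_n\asymp\begin{cases}n^{-p/(p+1)},&p<q,\\ (\log n/n)^{q/(q+1)},&p=q,\\ n^{-q/(q+1)}(\log n)^{-(p-q)/(2q+2)},&p>q.\end{cases}$$
The moment that GW use for their robust sieve is the case $p=2$, $q=1$.

**6.2. Bounded Means.** When the means are bounded, every narrow component sits on top of the bulk. The resulting elbow resembles the one for Besov classes (Donoho et al. 1996). Our level by level count is in the spirit of Birgé and Massart (2000).

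THEOREM 5. *Let $m,q>0$ and $M>S^{-q}$. Consider the $f_P$ with $P$ carried by $[-m,m]\times(0,S]$ and $\int\sigma^{-q}dP\le M$. The minimax risk and the maximal risk of $f_n^*$ are both of order $(\log n/n)^q$ if $q\le1/2$, and both of order $n^{-2q/(2q+1)}$ if $q>1/2$.*

PROOF. Level $\tau$ has $O(1/\tau)$ relevant cells, with total mass $a_\tau\tau^q$, where $\sum_\tau a_\tau\lesssim1$. Keeping all cells with $\tau>(\log n)^{-2}$ at order $\lceil\sqrt{\log n}\rceil$ shows that this part of $P$ has $\omega_n\lesssim(\log n)^3/n$.

At each finer level we choose a threshold $\beta_\tau$ and keep the cells with $w_c>\beta_\tau$, at order $r_c=\lceil\{2\log(w_c/\beta_\tau)\}^{1/2}\rceil$. Let $E_\tau$ be the sum of the $|E_c|$ at level $\tau$. Since $\psi_{c,r}(x)\lesssim r\tau/\{\tau^2+(x-\mu_c)^2\}$, (12) gives
$$\|E_\tau\|_\infty\lesssim\beta_\tau/\tau,\qquad\|E_\tau\|_1\lesssim\sum_{\tau_c=\tau}\min(w_c,\beta_\tau).\tag{16}$$
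Below we always have $r_c^2\lesssim\log n$, so the errors have mass $O(1/n)$ outside $[-m-1,m+1]$. On that interval $f_P\gtrsim1$, because $P(\sigma^{-q}\le2M)\ge1/2$. It therefore suffices to bound the cost and $\|\sum E_\tau\|_2^2$.

*Upper bound, $q\le1/2$.* Put $s=\log n/n$. The levels below $s$ have mass $O(s^q)$ and are discarded. For $\tau\ge s$ take $\beta_\tau=\sqrt{s\tau}$. At most $\sum a_\tau\tau^q/\beta_\tau\lesssim s^{q-1}$ cells are kept. Each costs $O(\log n)$, for a total of $O(ns^q)$. By (16),
$$\Big\|\sum_\tau E_\tau\Big\|_2^2\le2\sum_\tau\|E_\tau\|_1\sum_{\tau'\ge\tau}\|E_{\tau'}\|_\infty\lesssim\sum_{\tau\ge s}a_\tau\tau^q\sqrt{s/\tau}\lesssim s^q.$$

*Upper bound, $q>1/2$.* Put $s=n^{-1/(2q+1)}$, $\beta_\tau=\sqrt{\tau/n}$ and $u=\tau/s$. No cell is kept below some level $n^{-C}$. By concavity,
$$\sum_{\tau_c=\tau}\log(1+w_c/\beta_\tau)\lesssim K_\tau:=\frac{\log(1+u^{q+1/2})}{su}.$$
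So at level $\tau$ the squared orders sum to $O(K_\tau)$, and (16) gives $\|E_\tau\|_2^2\lesssim K_\tau/n$. The gaps between kept cells at this level sum to $O(1/\tau)$. By concavity again, they cost $O(K_\tau(1+|\log u|))$. Changes of level cost $O((\log n)^2)$ in all.

As $u$ runs through its dyadic values, $sK_\tau$ decays geometrically in both directions. Hence the cost is $O(1/s)=O(ns^{2q})$, and $(\sum\|E_\tau\|_2)^2\lesssim1/(ns)=s^{2q}$.

*Lower bounds.* With $s$ as in the relevant case, divide $[-m,m]$ into $J=\lceil1/s\rceil$ equal intervals $I_i$, with spikes $g_i$. Let $b=\phi(\cdot\,;0,S)$. If $q>1/2$, apply Lemma 2 with $\delta$ a small multiple of $s^q$.

If $q\le1/2$, put $K=\lfloor s^{q-1}\rfloor$. For each $K$-element subset $A$ of $\{1,\dots,J\}$, let
$$f_A=(1-\eta sK)b+\eta s\sum_{i\in A}g_i.$$
These densities lie in the class when $\eta$ is small. Greedy selection gives at least $\{J/(8eK)\}^{K/2}$ sets with $|A\setminus A'|\ge K/2$ pairwise. The logarithm of their number is $\gtrsim K\log n$.

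Since $\sum g_i\lesssim1/s$ and $\int g_i/b\lesssim1$, we have $n\int(f_A-b)^2/b\lesssim\eta^2K\log n$. For $i\in A\setminus A'$ we have $\int_{I_i}(f_A-f_{A'})\ge\eta s/2$ and $\int_{I_i}(f_A+f_{A'})\lesssim s$. Thus $h(f_A,f_{A'})\gtrsim\eta^2sK\asymp\eta^2s^q$. Fano's inequality, with $\eta$ small, completes the proof. □

**6.3. Gaussian Tails.** With $q=1$, the next moment is the one in the main theorem of GW.

THEOREM 6. *Let $V=\sigma^{-q}e^{\mu^2/a^2}$, where $a,q>0$, and let $M>S^{-q}$. Put $\vartheta=\min\{2a^{-2}M^{-2/q},\,q,\,1/2\}$. Over $\mathcal F(V,M)$, the minimax risk and the maximal risk of $f_n^*$ are both*
$$n^{-q/(q+1-\vartheta)+o(1)}.$$

PROOF. Fix $0<\vartheta'<\vartheta$, and choose $s_1<M^{-1/q}$ with $\vartheta'<2s_1^2/a^2$. The set $\{V\le s_1^{-q}\}$ has mass at least $1-Ms_1^q>0$. On it $\sigma\ge s_1$ and $|\mu|\le C$. Hence $b_c\gtrsim\exp\{-(|\mu_c|+C)^2/(2s_1^2)\}$, and so
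$$\sum_{\tau_c=\tau}w_cb_c^{-\vartheta'}\lesssim\tau^q.\tag{17}$$
For large $A$, all but $O(1/n)$ of the mass of $P$ lies in the set of Lemma 4. Put $p=1/(q+1-\vartheta')\le1$. Bound the minimum in that lemma by the geometric mean with weights $p(1-2\vartheta')$, $p\vartheta'$ and $pq$. This mean is $n^{-pq}\tau_c^{-p\vartheta'}(w_cb_c^{-\vartheta'})^p$. By Hölder's inequality and (17), level $\tau$ contributes at most a constant times
$$n^{-pq}\,\tau^{p(q-\vartheta')}\big(\sqrt{\log n}/\tau\big)^{1-p}\le n^{-pq}\sqrt{\log n}.$$
There are $O(\log n)$ levels. Letting $\vartheta'\uparrow\vartheta$ gives the upper bound.

The class contains that of Theorem 5, with $m$ small and moment bound $Me^{-m^2/a^2}$. This gives the lower bound when $\vartheta=\min(q,1/2)$.

Otherwise fix $\varrho\in(q/(q+1-\vartheta),1)$, and choose $s_1\in(M^{-1/q},S]$ with $\varrho(q+1-2s_1^2/a^2)>q$. Put $b=\phi(\cdot\,;0,s_1)$, $\delta=n^{-\varrho}$ and $t=s_1\sqrt{2\log(1/\delta)}$. Take the spikes on $J=\lceil n\delta\rceil$ equal subintervals of $I=[t,t+1]$. Then $\int_Ib\le\delta$ and $V(0,s_1)<M$. The spikes add at most
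$$\delta(10J)^qe^{(t+1)^2/a^2}=n^q\,\delta^{\,q+1-2s_1^2/a^2+o(1)}\to0$$
to the moment. Lemma 2 therefore gives $\mathcal R_n\gtrsim n^{-\varrho}$. □

## 7. CONCLUDING REMARKS

Theorems 2 through 5 answer the three questions of GW for thick compact regions, for the moment classes of Section 6.1 and for bounded means. The lower bounds match the upper bounds, so every logarithm in these rates is necessary. For fixed rectangles and for the classes of Section 6, the number of components can be chosen from the data with no loss in the rate.

Three problems remain. Theorem 6 identifies the exponent but not the factor $n^{o(1)}$. Our selection rule searches over all designs and uses a large constant $\lambda$, and we make no claim that it can be computed efficiently. Finally, the rates of Section 6 are proved for the lattice sieve of Section 5. We do not know whether a penalized likelihood over freely placed components attains them as well.

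## REFERENCES

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46, 3767-3804.

Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constructive Approximation*, 16, 1-36.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35, 193-205.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Annals of Statistics*, 24, 508-539.

Genovese, C. and Wasserman, L. (1998). Rates of convergence for the Gaussian mixture sieve. Manuscript, Carnegie Mellon University. Revised version in *Annals of Statistics*, 28 (2000), 1105-1127.

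Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29, 1233-1263.

Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Hundrieser, S. and Manole, T. (2026). Preprint, Theorem 1.1, as reported in Wang and Li (2026).

Kim, A. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*, 20, 1802-1818.

Kim, A. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics*, 16, 1461-1484.

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 4, 1225-1257.

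Lecestre, A. (2023). Robust estimation in finite mixture models. *ESAIM: Probability and Statistics*, 27, 402-460.

Maugis-Rabusseau, C. and Michel, B. (2013). Adaptive density estimation for clustering with Gaussian mixtures. *ESAIM: Probability and Statistics*, 17, 698-724.

Maz'ya, V. and Schmidt, G. (1996). On approximate approximations using Gaussian kernels. *IMA Journal of Numerical Analysis*, 16, 13-29.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19, 1297-1318.
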